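\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\noise}{\boldsymbol{\eta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sinr}{\mathrm{SINR}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}

\title{The Pseudo-Euclidean Iteration for Noisy ICA\\ is a Matrix Power Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent Component Analysis (ICA) with Gaussian noise can be solved by the pseudo-Euclidean Gradient Iteration (PEGI) of Voss, Belkin and Rademacher. Their main theorem says that this nonlinear iteration converges cubically to a column of the mixing matrix from almost every starting point. We prove it by showing that PEGI is the ordinary power method with most steps skipped: its $t$\textsuperscript{th} iterate is iterate number $(3^t-1)/2$ of the power method for one fixed matrix. The reduction is a single commutation relation. It uses no orthogonalization and is indifferent to the signs of the cumulants.

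We also give a short direct proof of their second theorem, on demixing with optimal Signal to Interference plus Noise Ratio (SINR). Both theorems are proved for real and for complex signals.
\end{abstract}

\section{Introduction}

The task in Independent Component Analysis is to separate independent signals which can only be seen through an unknown linear mixture. In the noisy model one observes
\[
  \vec X = A\vec S+\noise ,
\]
where $A$ is an $n\times m$ mixing matrix with columns $A_1,\dots,A_m$, the sources $S_1,\dots,S_m$ are independent, and the noise $\noise$ is independent of $\vec S$. All random variables are centered.

Noise of unknown covariance prevents one from orthogonalizing the columns of $A$ by whitening. Voss, Belkin and Rademacher~\cite{VBR15} showed that when the noise is Gaussian, orthogonalization can be dispensed with. Their algorithm, PEGI, repeats an update $\vec u\leftarrow G(\vec u)/\norm{G(\vec u)}$, where $G$ is a cubic map built from fourth cumulants and an indefinite inner product. Their main guarantee~\cite[Theorem~1]{VBR15} is that from a random start $\vec u_0$, the iterates converge cubically, up to sign, to the direction of a column of $A$.

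In section~\ref{sec:pegi} we reduce this theorem to linear algebra. Let $M$ be one third of the Jacobian of $G$ at $\vec u_0$. Then
\[
  G(\vec u_0)=M\vec u_0 \qquad\text{and}\qquad G(M\vec u)=M^3G(\vec u)\quad\text{for all }\vec u .
\]
So PEGI never leaves the sequence of directions $\vec u_0,M\vec u_0,M^2\vec u_0,\dots$, and it visits the terms numbered $0,1,4,13,40,\dots$. The columns of $A$ are eigenvectors of $M$. The cubic convergence of PEGI is therefore the linear convergence of the power method, read along this subsequence.

The second theorem of~\cite{VBR15} concerns the sources. It says that $\cov(\vec X)$ and the directions of the columns of $A$ suffice to build a demixing matrix with optimal SINR. We treat it in section~\ref{sec:sinr}. No result of~\cite{VBR15} is assumed in either proof. As there, the theorems concern exact cumulants and covariances, not their sample estimates.

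\subsection{Indeterminacies and Conventions}

{\bf Notation:} For a matrix $B$, the symbols $B^*$, $B^T$, $B^H$ and $B^\dagger$ stand for its entry-wise conjugate, transpose, conjugate transpose and Moore--Penrose inverse. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the model and on the inputs of the algorithm, including $\vec u_0$, but not on the iteration number.

\smallskip
A scalar can be moved between $A_k$ and $S_k$, and the sources can be relabeled, without changing $\vec X$. One can therefore only ask for the lines spanned by the columns, in some order. For a unit vector $\vec u$ we measure the error relative to column $\ell$ by
\[
  \epsilon_\ell(\vec u):=\min_{\abs c=1}\bigl\lVert c\,\vec u-A_\ell/\norm{A_\ell}\bigr\rVert ,
\]
where $c$ is a sign for real signals and a phase for complex signals. Let $L_\ell$ be the line spanned by $A_\ell$, and let $\theta\in[0,\pi/2]$ be its angle with $\vec u$. Since $\epsilon_\ell(\vec u)^2=2(1-\cos\theta)$ and $\dist(\vec u,L_\ell)^2=1-\cos^2\theta$, the error $\epsilon_\ell(\vec u)$ and the distance $\dist(\vec u,L_\ell)$ agree to within a factor of $\sqrt2$.

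\subsection{Related Work and Contributions}

The proof of the convergence theorem is omitted in~\cite{VBR15}, where the reader is referred to an analogous result for orthogonal columns~\cite[Theorem~4]{VRB13}. Earlier work bearing on it falls into three groups.

The first group analyzes iterations which raise hidden coordinates to a power. This mechanism appears in the super-exponential method of Shalvi and Weinstein~\cite{SW93}. The simplest convergence proofs known to us are those of Hyv\"arinen and Oja~\cite{HO97} for FastICA and of Anandkumar et al.~\cite[Lemma~5.1]{AGHKT14} for the tensor power method. They work in an orthonormal basis and solve the nonlinear recursion for the coordinates or for their ratios. One can apply them to PEGI by changing variables to make the columns orthonormal and then carrying the error estimate back. For more general contrast functions, Belkin, Rademacher and Voss~\cite{BRV18} obtain almost sure convergence in the orthogonal setting from stable manifold theory, and Kumar et al.~\cite{KSBB24} prove local linear convergence of the pseudo-Euclidean update.

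The second group recovers $A$ from the eigenvectors of a quotient of two Hessians. Examples are Yeredor~\cite{Y00} and Hsu and Kakade~\cite{HK13}, and the idea goes back to Jennrich (see~\cite{H70}). Our matrix $M$ is of this type. The analogy between the first group and the matrix power method is well known~\cite{AGHKT14,BRV18}. So is the acceleration of a power iteration by repeated squaring; the entry-wise version of Grasedyck, Juschka and L\"obbert~\cite{GJL19} is close in spirit to our argument.

Our contribution is to turn this analogy into an identity, which we have not seen stated, and to use it as the proof. The relation $G\circ M=M^3\circ G$ replaces both the change of variables and the nonlinear recursion, leaving only the power method for a diagonalizable matrix. Expanded in coordinates, the identity gives back the closed form behind~\cite{HO97,AGHKT14}. Those proofs are already short, so the gain over them is in the number of ingredients more than in length. The identity also names the limit in terms of observable quantities, as the dominant eigenvector of $M$.

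The third group concerns optimal demixing~\cite{C99,KT06}. The proof in~\cite{VBR15} starts from a cited formula for the minimum mean squared error estimator and passes through correlation coefficients to SINR. We use instead the classical orthogonality argument behind the Gauss--Markov theorem and the minimum variance beamformer~\cite{C69}, with one extra line for singular covariances. We claim no new idea for that part.

\section{Convergence of the Pseudo-Euclidean Gradient Iteration}
\label{sec:pegi}

The signals in this section are real; complex signals are handled in Appendix~\ref{app:complex}. The setting is that of~\cite{VBR15}. The columns of $A$ are linearly independent, so $m\le n$. The noise is Gaussian with any covariance, and the sources have finite fourth moments. The algorithm is given a matrix $C=ADA^T$, where $D$ is diagonal with nonzero entries $d_1,\dots,d_m$ of any signs.

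\subsection{The PEGI Update}

The fourth cumulant $\kappa_4(Y):=\E[Y^4]-3\E[Y^2]^2$ of a centered variable is additive over independent summands, is homogeneous of degree four, and vanishes on Gaussians. Hence
\[
  f(\vec u):=\kappa_4(\vec X^T\vec u)=\sum_{k=1}^m\kappa_4(S_k)(A_k^T\vec u)^4 .
\]
Starting from a unit vector $\vec u_0$, PEGI computes
\[
  \vec u_{t+1}:=G(\vec u_t)/\norm{G(\vec u_t)},\qquad\text{where } G(\vec u):=\nabla f(C^\dagger\vec u).
\]
We assume that some $\kappa_4(S_k)$ is nonzero, since otherwise $G=0$ and the update is undefined. The others may vanish.

Canceling $AD$ on the left and $DA^T$ on the right of $CC^\dagger C=C$ gives $A^TC^\dagger A=D^{-1}$. With the linear forms $\alpha_k(\vec u):=d_kA_k^TC^\dagger\vec u$ and the constants $\gamma_k:=4\kappa_4(S_k)/d_k^3$, we thus have, as in~\cite{VBR15},
\begin{equation}\label{eq:G}
  G(\vec u)=\sum_{k=1}^m\gamma_k\,\alpha_k(\vec u)^3A_k ,\qquad \alpha_k(A_j)=\delta_{jk}.
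\end{equation}
Nothing else about the model will be used.

\subsection{Gradient Iteration as a Matrix Power Iteration}

In each cube in~\eqref{eq:G}, freeze two of the three factors at $\vec u_0$. This defines a linear map
\begin{equation}\label{eq:M}
  M\vec u:=\sum_{k=1}^m\lambda_k\,\alpha_k(\vec u)A_k ,\qquad \lambda_k:=\gamma_k\,\alpha_k(\vec u_0)^2 ,
\end{equation}
with $G(\vec u_0)=M\vec u_0$. (In terms of the Hessian of $f$, it is $M=\frac13\nabla^2f(C^\dagger\vec u_0)\,C^\dagger$.) We have $\alpha_k(M\vec u)=\lambda_k\alpha_k(\vec u)$ and $MA_k=\lambda_kA_k$. So applying $M$ before $G$ has the same effect as applying $M^3$ after $G$: each multiplies the $k$\textsuperscript{th} term of~\eqref{eq:G} by $\lambda_k^3$. Consequently
\begin{equation}\label{eq:skip}
  G(M^s\vec u_0)=M^{3s}G(\vec u_0)=M^{3s+1}\vec u_0\qquad(s\ge0).
\end{equation}
Since $G$ is homogeneous, normalizing its argument does not change the direction of its value. Hence, as long as the vectors $M^s\vec u_0$ are nonzero,
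\begin{equation}\label{eq:power}
  \vec u_t=\frac{M^{s_t}\vec u_0}{\norm{M^{s_t}\vec u_0}},\qquad s_t:=\frac{3^t-1}{2}.
\end{equation}
The convergence theorem now follows from the usual analysis of the power method, which we write out.

\begin{thm}[{\cite[Theorem~1]{VBR15}}]\label{thm:real}
Let $\vec u_0$ be uniformly distributed on the unit sphere of $\R^n$. Almost surely, all iterates $\vec u_t$ are defined and converge up to sign to $A_\ell/\norm{A_\ell}$ for some $\ell$. The convergence is cubic: for some $\rho\in[0,1)$ and all $t\ge1$,
\[
  \epsilon_\ell(\vec u_t)=\Theta\bigl(\rho^{(3^t-1)/2}\bigr)
  \qquad\text{and}\qquad
  \epsilon_\ell(\vec u_{t+1})=O\bigl(\epsilon_\ell(\vec u_t)^3\bigr).
\]
\end{thm}

\begin{proof}
If $\gamma_j\ne0$ and $k\neq j$, then $\abs{\lambda_j}$ and $\abs{\lambda_j}-\abs{\lambda_k}$ are quadratic forms in $\vec u_0$ which are nonzero at $A_j$. Almost surely none of these forms vanishes. The largest modulus $\abs{\lambda_\ell}$ is then positive and attained only once, so $\rho:=\max_{k\ne\ell}\abs{\lambda_k/\lambda_\ell}<1$. (Set $\rho=0$ if $m=1$.)

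Write $a_k:=\alpha_k(\vec u_0)$, and note that $a_k\ne0$ whenever $\lambda_k\ne0$. For $s\ge1$,
\begin{equation}\label{eq:v}
  \vec v_s:=\frac{M^s\vec u_0}{a_\ell\lambda_\ell^s}
  =A_\ell+\sum_{k\ne\ell}\frac{a_k}{a_\ell}\Bigl(\frac{\lambda_k}{\lambda_\ell}\Bigr)^{s}A_k .
\end{equation}
These vectors are nonzero and tend to $A_\ell$, so~\eqref{eq:power} holds for all $t$ and $\norm{\vec v_s}=\Theta(1)$. By linear independence, the distance from $\sum_kx_kA_k$ to $L_\ell$ is a norm of $(x_k)_{k\ne\ell}$, and so is comparable to $\max_{k\neq\ell}\abs{x_k}$. Thus $\dist(\vec v_s,L_\ell)=\Theta(\rho^s)$. As $\vec u_t=\pm\vec v_{s_t}/\norm{\vec v_{s_t}}$, the first estimate follows. The second follows from the first and $s_{t+1}=3s_t+1$.
\end{proof}

When $\rho=0$ the column is found in one step. Otherwise the order of convergence is exactly three.

\paragraph{Recovering All Columns.}
Suppose that every $\kappa_4(S_k)$ is nonzero, and that the directions of the columns $A_k$ with $k\in J$ have been found exactly. Before each update, the full algorithm of~\cite{VBR15} subtracts from $\vec u$ the vector
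\[
  \sum_{k\in J}\frac{A_k^TC^\dagger\vec u}{A_k^TC^\dagger A_k}\,A_k=\sum_{k\in J}\alpha_k(\vec u)A_k ,
\]
which does not depend on the scales of those columns. The combined step is~\eqref{eq:G} with $\gamma_k$ replaced by $0$ for $k\in J$. The proof above allows zero coefficients and selects an index with $\gamma_\ell\neq0$. Each of the $m$ rounds, started from a fresh random vector, therefore converges almost surely and cubically to a new column.

\section{SINR Optimal Demixing}
\label{sec:sinr}

We turn from the columns to the sources. Now $A$ may be any real or complex $n\times m$ matrix, including one with $m>n$, and the noise may have any distribution with finite covariance. We normalize $\cov(\vec S)=I$ and write
\[
  R:=\cov(\vec X)=AA^H+\cov(\noise),
\]
which may be singular. For a row vector $\vec b$, the estimate $\vec b\vec X$ of $S_k$ consists of the signal $\vec bA_kS_k$ and an uncorrelated remainder. The ratio of their variances is
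\begin{equation}\label{eq:sinr}
  \sinr_k(\vec b):=\frac{\abs{\vec bA_k}^2}{\var(\vec b\vec X)-\abs{\vec bA_k}^2}.
\end{equation}
We take it to be $0$ when the numerator vanishes, and $+\infty$ when only the denominator does.

\begin{prop}\label{prop:sinr}
For every $k$, the function $\sinr_k$ attains its maximum at $A_k^HR^\dagger$.
\end{prop}

The proof takes one paragraph and is given in Appendix~\ref{app:sinr}. The row $A_k^HR^\dagger$ involves no column other than $A_k$, so the unknown scales and order of the columns do no harm.

\begin{thm}[{\cite[Theorem~3]{VBR15}}]\label{thm:sinr}
Let $\tilde A$ be an $n\times m$ matrix with $A_k=\beta_k\tilde A_{\pi(k)}$ for all $k$, where $\pi$ is a permutation and the scalars $\beta_k$ are nonzero. For every $k$, row $\pi(k)$ of $\tilde A^H\cov(\vec X)^\dagger$ maximizes $\sinr_k$.
\end{thm}

\begin{proof}
That row is $A_k^HR^\dagger/\beta_k^*$, and~\eqref{eq:sinr} is unchanged when $\vec b$ is multiplied by a nonzero scalar.
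\end{proof}

\paragraph{The Noise Free Case.}
If $\noise=0$ and the columns of $A$ are linearly independent, then $\tilde A^\dagger\vec X$ lists the sources up to scale, so $\tilde A^\dagger$ is optimal as well. Corollary~4 of~\cite{VBR15} asserts this for underdetermined models too, but there it can fail. Take
\[
  A=\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix},\qquad
  \tilde A=\begin{pmatrix}1&0&2\\0&1&2\end{pmatrix}.
\]
The first row of $\tilde A^\dagger$ is $\frac19(5,-4)$, with $\sinr_1=25/17$. Theorem~\ref{thm:sinr} gives the row $\frac13(2,-1)$, with $\sinr_1=2$.

\appendix

\section{Convergence for Complex Signals}
\label{app:complex}

In the complex version of PEGI~\cite[Appendix~A]{VBR15}, one takes $C=A^*DA^T$ and
\[
  f(\vec u):=\kappa_4(\vec X^T\vec u^*)=\sum_{k=1}^m\kappa_4(S_k)(A_k^T\vec u^*)^4,
  \qquad
  G(\vec u):=\nabla f\bigl((C^\dagger)^*\vec u\bigr).
\]
Here $\kappa_4$ is given by the same formula as before, and $\nabla$ differentiates with respect to the real parts of the coordinates. The other assumptions of section~\ref{sec:pegi} remain in force.

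The same cancellation in $CC^\dagger C=C$ gives $A^TC^\dagger A^*=D^{-1}$. The linear forms $\alpha_k(\vec u):=(d_kA_k^TC^\dagger\vec u^*)^*$ therefore satisfy $\alpha_k(A_j)=\delta_{jk}$, and with $\gamma_k$ as before,
\[
  G(\vec u)=\sum_{k=1}^m\gamma_k\bigl(\alpha_k(\vec u)^*\bigr)^3A_k .
\]
This differs from~\eqref{eq:G} by a conjugation, which affects only the phases of the coordinates.

\begin{thm}[{\cite[Theorem~5]{VBR15}}]
For $\vec u_0$ uniformly distributed on the unit sphere of $\C^n$, the conclusions of Theorem~\ref{thm:real} hold with unit modulus factors in place of signs.
\end{thm}

\begin{proof}
Put $a_k:=\alpha_k(\vec u_0)$ and $\lambda_k:=\gamma_ka_k^2$. The moduli $\abs{\lambda_k}$ are real quadratic forms on $\C^n=\R^{2n}$, so the first paragraph of the proof of Theorem~\ref{thm:real} again gives $\ell$ and $\rho<1$ almost surely. Equation~\eqref{eq:skip} survives in modulus: if $\abs{\alpha_k(\vec u)}=\abs{a_k\lambda_k^s}$, then
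\[
  \abs{\alpha_k(G(\vec u))}=\abs{\gamma_ka_k^3\lambda_k^{3s}}=\abs{a_k\lambda_k^{3s+1}} .
\]
Hence for $t\ge1$ the $t$-fold iterate $G^t(\vec u_0)$ is a combination of the columns whose coefficients have moduli $\abs{a_k\lambda_k^{s_t}}$. It is nonzero, and $\vec u_t$ is its normalization. Dividing it by its $\ell$\textsuperscript{th} coefficient gives the right side of~\eqref{eq:v} at $s=s_t$, up to a phase in each term with $k\ne\ell$. The estimates following~\eqref{eq:v} use only the moduli of these coefficients, so they apply unchanged.
\end{proof}

\section{Proof of Proposition~\ref{prop:sinr}}
\label{app:sinr}

\begin{proof}
Let $\vec w:=A_k^HR^\dagger$. We may assume $A_k\ne0$, as otherwise $\sinr_k$ is identically zero. Since $R-A_kA_k^H$ is positive semidefinite, $A_k$ is orthogonal to the kernel of $R$. Hence $\vec wR=A_k^H$ and $\vec wA_k>0$. A row $\vec b$ with $\vec bA_k=0$ has $\sinr_k(\vec b)=0$. Any other row can be rescaled, without changing its SINR, so that $\vec bA_k=\vec wA_k$; that is, $\vec b=\vec w+\vec h$ with $\vec hA_k=0$. Then $\vec wR\vec h^H=(\vec hA_k)^*=0$, so
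\[
  \var(\vec b\vec X)=\var(\vec w\vec X)+\var(\vec h\vec X)\ge\var(\vec w\vec X).
\]
In~\eqref{eq:sinr}, the row $\vec b$ thus has the same numerator as $\vec w$ and a denominator at least as large.
\end{proof}

\end{document}
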